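# From Variances to Pairs: A Short Proof of the Risk Recurrence for Iterative Training on Contaminated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on a mixture of real and synthetic data inherits part of its predecessor's error. For a next-token prediction model, Bakshi and Chakraborty (2026) describe this inheritance by an exact recurrence for the risk. We prove their theorem, for all mixture weights and sample sizes, by expanding one square. The diagonal terms are unaffected by contamination, and each off-diagonal term is the previous risk times the squared synthetic weight. The proof uses neither the conditional variance calculation of the original nor the ancestry construction of population genetics. It also shows that the recurrence holds for the mean of any fitted model that reproduces the first two sample moments.

## 1 Introduction

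Text produced by language models is returning to the corpora on which later models are trained. Each generation therefore learns partly from the sampling errors of the one before it. Without new real data, these errors can build up until the model loses most of its diversity, an effect known as *model collapse* (Shumailov et al., 2024).

Bakshi and Chakraborty (2026) ask what happens when fresh real data keep arriving but cannot be told apart from synthetic data. Their main result, Theorem 3.1, expresses the risk of a categorical model at each stage in terms of the risk at the previous stage. Their conditions for collapse, improvement and consistency under this scheme all follow from it.

The same recurrence governs genetic drift with immigration, and two elementary routes to it are known. One decomposes a variance, and the other traces the ancestry of the samples. Each computes an auxiliary quantity and converts it into the risk. In this paper we compute the risk directly. Our contributions are as follows.

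- We prove the recurrence at full strength by splitting a square into diagonal and off-diagonal terms. These are exactly the two terms of the recurrence.
- We deduce the consistency results of Bakshi and Chakraborty in a few lines, together with cases that they observed only in simulations.
- We show that the same proof applies to the fitted mean in other models, including Gaussians and Gaussian mixtures.

Section 2 describes the training scheme and earlier work. Section 3 states the theorem and compares our argument with the known ones, and Section 4 treats other model classes. The proofs are in the appendices, beginning with the complete proof of the main theorem. They rely on no cited result.

## 2 Theoretical Setup

**Mixture modeling:** Fix a true distribution $P^*$, integer sample sizes $n_t\ge1$ for $t\ge0$, and weights $\alpha_t\in[0,1]$ for $t\ge1$. The first model $\hat P_0$ is fitted to $n_0$ independent samples from $P^*$. For $t\ge1$, given the past, a batch of $n_t$ samples is drawn independently from

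$$
P_t=\alpha_tP^*+(1-\alpha_t)\hat P_{t-1}. \tag{1}
$$

The model $\hat P_t$ is fitted to this batch alone, with real and synthetic samples treated alike.

**Related Work:** Seddik et al. (2024) study the categorical model of recursive training. They note that its estimates are unbiased, and compute their second moments under purely synthetic training and under reuse of a fixed real sample. Borkar (2025) works with random measures whose barycenter is the true distribution. Gilestro (2026) treats real data as immigration into a Wright–Fisher population and finds the stationary diversity for a fixed number of real samples per stage. Turgeman and Tirer (2026) characterize consistency for Gaussian estimation with accumulated data.

For categorical data, scheme (1) is the island model of Wright (1931, 1943), whose variance recurrence is classical. The simplest earlier derivation that we know uses identity by descent (Malécot, 1948). Sved and Latter (1977) show that this method simplifies the variance calculation under random migration, provided that pairs are sampled with replacement.

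Our argument borrows from this literature the idea of looking at pairs. Expanding a sample frequency into covariances of indicators is also standard, and Cockerham (1969) uses it to relate variances to measures of descent. We claim no novelty for these ingredients. Our point is that, once the indicators are centered at the truth, the pair term is already a multiple of the previous risk, so no measure of descent is needed.

## 3 Iteratively Trained Categorical Models

**Background on Language Models:** For a fixed context, a next-token model on a vocabulary of size $K$ is a probability vector in the simplex $\Delta^{K-1}$. Minimizing cross-entropy over the simplex returns the observed token frequencies. We write $P^*=\mathrm{Cat}(\theta^*)$ and let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. All norms are Euclidean.

**Iterative Training Process:** Let $Y^t_1,\dots,Y^t_{n_t}$ be the tokens at stage $t$. At stage $0$ they are i.i.d. from $\mathrm{Cat}(\theta^*)$. At stage $t\ge1$, given $\hat\theta_{t-1}$, they are i.i.d. from $\mathrm{Cat}(\theta_t)$, where

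$$
\theta_t=\alpha_t\theta^*+(1-\alpha_t)\hat\theta_{t-1}.
$$

The estimate and its risk at every stage are

$$
\hat\theta_t=\frac1{n_t}\sum_{i=1}^{n_t}e_{Y^t_i},
\qquad
R_t=\mathbb E\|\hat\theta_t-\theta^*\|^2 .
$$

Put $V=\sum_k\theta^*(k)(1-\theta^*(k))=1-\|\theta^*\|^2$. This equals $\mathbb E\|e_Y-\theta^*\|^2$ for one real token $Y\sim P^*$.

**Theorem 3.1** (Bakshi and Chakraborty, 2026). *For every $\theta^*$ and all sequences $(n_t)$ and $(\alpha_t)$, we have $R_0=V/n_0$ and*

$$
R_t=\frac{n_0}{n_t}R_0+\frac{n_t-1}{n_t}(1-\alpha_t)^2R_{t-1},\qquad t\ge1. \tag{2}
$$

Our proof reads (2) as a count of the ordered pairs of tokens in the batch:

$$
n_t^2R_t=\underbrace{n_t}_{\text{pairs } i=j}\cdot V\;+\;\underbrace{n_t(n_t-1)}_{\text{pairs } i\ne j}\cdot(1-\alpha_t)^2R_{t-1}. \tag{3}
$$

Any one token, averaged over the training history, has exactly the true distribution. Contamination enters the risk only through the correlation between different tokens.

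The next statement is the main long-run consequence of the recurrence.

**Corollary 3.2.** *Suppose $\sum_t\alpha_t=\infty$. Then $R_t\to0$ under either of the following conditions:*

1. $\sum_t1/n_t<\infty$;
2. $n_t\alpha_t\to\infty$.

*Remark 3.3.* Part 1 is Proposition 3.4(2) of Bakshi and Chakraborty. Part 2 contains their Corollary 3.2(2), in which $\inf_t\alpha_t>0$ and $n_t\uparrow\infty$. It also covers $n_t\asymp t$ with $\alpha_t\asymp t^{-1/2}$ or $\alpha_t\asymp t^{-2/3}$. These two schedules appear in their simulations but fall outside their sufficient conditions.

### 3.1 Comparison With Earlier Derivations

**Total variance:** The original proof fixes a coordinate $k$, identifies the conditional binomial law of its count, proves unbiasedness, and applies the law of total variance. It must then average the conditional variance, which is a quadratic function of the random parameter $\theta_t(k)$. With $p=\theta^*(k)$ and $v_t=\operatorname{Var}\hat\theta_t(k)$, the result is

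$$
v_t=\frac{p(1-p)-(1-\alpha_t)^2v_{t-1}}{n_t}+(1-\alpha_t)^2v_{t-1}.
$$

The two occurrences of $v_{t-1}$ are merged, and the variances are summed and identified with the risk.

The negative correction arises because the samples are centered at the random point $\theta_t$. We center them at $\theta^*$, and the correction never appears. The binomial law, the variance decomposition and the averaging of the conditional variance all drop out.

**Identity by descent:** In the present notation, this argument has three steps.

1. Enlarge the model so that each token is either a fresh *founder* or a copy of a uniformly chosen token from the previous stage.
2. Let $F_t$ be the probability that two tokens, sampled with replacement at stage $t$, have the same founder. A case analysis gives $F_t=1/n_t+(1-1/n_t)(1-\alpha_t)^2F_{t-1}$.
3. Prove that $R_t=VF_t$. For this, write $\hat\theta_t$ as a randomly weighted average over founders, check that their labels are independent of each other and of the weights, and expand a square.

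Step 2 is short, but the theorem needs all three. We expand the square over the current batch instead of over founders. That one expansion gives the recurrence itself, with no ancestry, auxiliary sequence or conversion.

*Remark 3.4.* We retain the one-line induction for unbiasedness from the original proof, and some such input is necessary. Suppose $\hat\theta_{t-1}$ is replaced by a random probability vector with mean $\theta^*+b$. Each diagonal term in (3) then becomes $V-2(1-\alpha_t)\langle\theta^*,b\rangle$, so the recurrence fails in general.

## 4 Importance of Matching Two Moments

The proof uses very little about the categorical family. Let $P^*$ be any distribution on $\mathbb R^d$ with mean $\mu$ and $V=\int\|z-\mu\|^2\,dP^*(z)<\infty$. Run scheme (1), and denote the batch at stage $t$ by $Z^t_1,\dots,Z^t_{n_t}$. Call the fitting rule *moment matching* if, at every stage,

$$
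\hat\mu_t:=\int z\,d\hat P_t(z)=\frac1{n_t}\sum_iZ^t_i,
\qquad
\int\|z\|^2\,d\hat P_t(z)=\frac1{n_t}\sum_i\|Z^t_i\|^2. \tag{4}
$$

**Proposition 4.1.** *For every moment-matching rule, the risk $R_t=\mathbb E\|\hat\mu_t-\mu\|^2$ satisfies $R_0=V/n_0$ and the recurrence (2).*

Examples include the empirical distribution and the Gaussian with the sample mean and covariance (with divisor $n_t$). A Gaussian mixture returned by an unregularized EM update of its weights, means and covariances also qualifies, as we check in Appendix B. The proof tracks the second moment about the true mean, as Turgeman and Tirer (2026) do for Gaussians with accumulated data.

Bakshi and Chakraborty find experimentally that Gaussians and Gaussian mixtures behave much like the categorical model. Proposition 4.1 makes this exact for the fitted mean, although their experiments measure Wasserstein errors.

## 5 Conclusion & Future Directions

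The risk recurrence follows from two facts: each sample has the true marginal law, and two different samples are conditionally independent with a common mean. The earlier proofs were already elementary, and the gain here is the removal of their intermediate objects. It would be interesting to find similarly direct arguments for other losses, and for regularized fits that violate (4).

## Impact Statement

This work simplifies the analysis of an idealized training process. It introduces no new data or deployed system.

## References

Bakshi, S. and Chakraborty, S. From collapse to improvement: Statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources. arXiv:2602.10531, 2026.

Borkar, V. S. A theoretical basis for model collapse in recursive training. arXiv:2506.09401, 2025.

Cockerham, C. C. Variance of gene frequencies. *Evolution*, 23:72–84, 1969.

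Gilestro, G. F. The evolution of sex for artificial intelligence: A population-genetic framework for multigenerational model populations. arXiv:2609.18560, 2026.

Malécot, G. *Les mathématiques de l'hérédité*. Masson, Paris, 1948.

Seddik, M. E. A., Chen, S.-W., Hayou, S., Youssef, P., and Debbah, M. How bad is training on synthetic data? A statistical analysis of language model collapse. arXiv:2404.05090, 2024.

Shumailov, I., Shumaylov, Z., Zhao, Y., Papernot, N., Anderson, R., and Gal, Y. AI models collapse when trained on recursively generated data. *Nature*, 631:755–759, 2024.

Sved, J. A. and Latter, B. D. H. Migration and mutation in stochastic models of gene frequency change. I. The island model. *Journal of Mathematical Biology*, 5:61–73, 1977.

Turgeman, R. and Tirer, T. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.

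Wright, S. Evolution in Mendelian populations. *Genetics*, 16:97–159, 1931.

Wright, S. Isolation by distance. *Genetics*, 28:114–138, 1943.

## A Proofs of the Results in Section 3

*Proof of Theorem 3.1.* Put $X_i=e_{Y^t_i}-\theta^*$, so that $n_t^2R_t=\sum_{i,j}\mathbb E\langle X_i,X_j\rangle$.

*Terms with $i=j$.* Every token has unconditional law $P^*$. This holds at stage $0$, and if it holds at stage $t-1$, then

$$
\mathbb P(Y^t_i=k)=\alpha_t\theta^*(k)+(1-\alpha_t)\,\mathbb E\hat\theta_{t-1}(k)=\theta^*(k).
$$

Hence $\mathbb E\|X_i\|^2=V$.

*Terms with $i\ne j$.* At stage $0$ these vanish by independence, so $R_0=V/n_0$. At stage $t\ge1$, given $\hat\theta_{t-1}$, the vectors $X_i$ and $X_j$ are independent, each with mean $(1-\alpha_t)(\hat\theta_{t-1}-\theta^*)$. Hence $\mathbb E\langle X_i,X_j\rangle=(1-\alpha_t)^2R_{t-1}$.

Adding the terms gives $n_t^2R_t=n_tV+n_t(n_t-1)(1-\alpha_t)^2R_{t-1}$, which is (2). ∎

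*Proof of Corollary 3.2.* We use the standard unrolling of a linear recursion. By (2), $R_s\le V/n_s+(1-\alpha_s)R_{s-1}$. For $t>m$, put $w_s=\prod_{u=s+1}^t(1-\alpha_u)\in[0,1]$. Then

$$
R_t\le w_mR_m+V\sum_{s=m+1}^t\frac{w_s}{n_s}.
$$

For fixed $m$, the first term tends to $0$ as $t\to\infty$, because $\sum_t\alpha_t=\infty$.

In case 1, the sum is at most $\sum_{s>m}1/n_s$. In case 2, take $m$ so large that $\alpha_s>0$ for all $s>m$. The numbers $\alpha_sw_s=w_s-w_{s-1}$ add up to at most $1$, so the sum is at most $\sup_{s>m}1/(n_s\alpha_s)$. In either case, letting $t\to\infty$ and then $m\to\infty$ gives $R_t\to0$. ∎

## B Proofs & Examples for Section 4

*Proof of Proposition 4.1.* Let $q(z)=\|z-\mu\|^2=\|z\|^2-2\langle z,\mu\rangle+\|\mu\|^2$. By (4), the integral of $q$ under $\hat P_{t-1}$ equals its average over the batch at stage $t-1$. Therefore

$$
\mathbb E\,q(Z^t_i)=\alpha_tV+\frac{1-\alpha_t}{n_{t-1}}\sum_j\mathbb E\,q(Z^{t-1}_j),
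$$

and induction from stage $0$ gives $\mathbb E\,q(Z^t_i)=V$ for all $t$ and $i$. Thus the vectors $X_i=Z^t_i-\mu$ are square integrable, with $\mathbb E\|X_i\|^2=V$.

At stage $0$ they are independent and centered, so $R_0=V/n_0$. At stage $t\ge1$, given the past, they are independent with common mean $(1-\alpha_t)(\hat\mu_{t-1}-\mu)$. Hence $\mathbb E\langle X_i,X_j\rangle=(1-\alpha_t)^2R_{t-1}$ for $i\ne j$. Expanding $n_t^2R_t=\mathbb E\|\sum_iX_i\|^2$ gives (3), and so (2). ∎

**The Gaussian mixture example.** Let $\gamma_{ic}$ be the responsibility of component $c$ for sample $i$, so that $\sum_c\gamma_{ic}=1$. An unregularized EM update returns weights $\pi_c$, means $m_c$ and covariances $\Sigma_c$ satisfying

$$
\pi_cm_c=\frac1{n_t}\sum_i\gamma_{ic}Z^t_i,
\qquad
\pi_c\big(\operatorname{tr}\Sigma_c+\|m_c\|^2\big)=\frac1{n_t}\sum_i\gamma_{ic}\|Z^t_i\|^2 .
$$

Summing over $c$ gives (4).
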